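\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\col}{col}

\title{Fully Distributed Robust Adaptive Consensus of Unknown Linear Agents with Directed Graphs and Noisy Relative Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies consensus of identical linear agents that are subject to bounded unmatched disturbances, measure only a noisy weighted sum of relative outputs, and exchange no messages. The agents are stabilizable and detectable. The graph may switch, at a bounded rate, among finitely many directed graphs that each contain a spanning tree. For a known agent model, a finite-dimensional time-invariant protocol makes the consensus error and the adaptive gains uniformly ultimately bounded. The error bound is linear in the disturbance size $\Delta$, up to an arbitrarily slowly growing factor. The main result dispenses with the model as well. A single protocol, depending only on the numbers of inputs and outputs, gives an ultimate bound that is independent of the initial state and grows like $\Delta^{1+o(1)}$ for large $\Delta$. It uses unsynchronized local timers of equal rate and a countable bank of controllers, of which only finitely many are ever excited. A variant reaches asymptotic consensus in the absence of disturbances. The constants in all bounds depend on the agents and the graphs.
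\end{abstract}

\section{Introduction}
Consensus, the agreement of interacting agents on a common trajectory, underlies many tasks in formation control and distributed estimation. Each agent sees only a small part of the network. A basic question is therefore how little it needs to measure, and how little it needs to know in advance.

For agents with general linear dynamics, the classical protocols contain a coupling gain that is tuned to the spectrum of the Laplacian matrix \cite{LDCH}. Adaptive gains remove this global information. This was shown for undirected graphs in \cite{LRLX} and for directed graphs in \cite{LWDR}, and such protocols are called fully distributed.

Robustness to unmatched disturbances was obtained by Lv, Li, Duan and Feng \cite{LLDF}. Their Theorem~2 gives uniform ultimate boundedness of the consensus error and the gains on a fixed leader-follower graph. It uses exact relative states and an exact model. Its design inequality requires a stability margin of the uncontrollable modes, and its error bound is quadratic in the disturbance size. The authors list output feedback as a problem for future work.

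Later output feedback designs need either communication or restrictions on the zeros of the agents. The protocols of \cite{LLDC} transmit observer variables between neighbors. Those of \cite{LWHD} avoid communication by means of unknown-input observers, which require stable invariant zeros. Disturbances of unknown size are treated in \cite{NLSS} for state coupling, and in the recent paper \cite{SSN} for output coupling. The communication-free protocol of \cite{SSN} assumes matched disturbances, no measurement noise, and left-invertible minimum-phase agents of relative degree one. All these designs use the agent model. To our knowledge, no earlier protocol is robust for all stabilizable and detectable agents without communication and graph information, even when the model is known.

In this paper, we give two such protocols for identical agents. Both tolerate bounded unmatched disturbances and measurement noise of unknown size $\Delta$. Both allow switching, at any bounded rate, among finitely many directed graphs with spanning trees. The contribution relative to \cite{LLDF} is two-fold. First, for a known model, Theorem~\ref{th1} obtains uniform ultimate boundedness from noisy relative outputs, with a bound that is almost linear in $\Delta$. Second, Theorem~\ref{th2}, the main result, shows that the agents need not know their model, or even its order. The price is a local timer, a controller order that is finite but not bounded in advance, and very long transients. Both theorems are solvability results, and we have not optimized their constants.

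Several ingredients are classical. Searching a dense list of controllers goes back to M{\aa}rtensson \cite{Mar}; see also \cite{MD}. Periodic controllers are known to escape the gain-margin limits of time-invariant ones \cite{LMR,FG}. We use the high-gain observer of \cite{GHO}, saturated as in \cite{EK}, and a normalizing signal from robust adaptive control \cite{IS}. The new difficulty is that the agents must select the same controller without communicating. We let the selection depend very slowly on the local signal amplitude. Agents with comparable amplitudes then agree automatically, and the inputs of the others are negligible.

Section~2 collects preliminaries. Section~3 treats a known model and Section~4 an unknown one. Section~5 gives an example, and Section~6 concludes.

\section{Mathematical Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, $\col$ for stacking, and $\mathbf 1$ for the vector of ones. The projection of $x$ onto the ball of radius $\rho$ about the origin is $\sat(x;\rho)$. It is nonexpansive in $x$. Solutions are absolutely continuous, and differential relations hold almost everywhere.

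A weighted directed graph on the nodes $0,\dots,N$, $N\ge1$, has weights $a_{ij}$ with $a_{ii}=0$. Node $j$ is a neighbor of node $i$ if $a_{ij}\ne0$. The Laplacian $L=[l_{ij}]$ has $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $i\neq j$. The graph contains a directed spanning tree if some node has a directed path to every other node.

\begin{lemma}[\cite{RB}]\label{lap}
If the weights are nonnegative and the graph contains a directed spanning tree, then zero is a simple eigenvalue of $L$ and the other eigenvalues have positive real parts.
\end{lemma}

\begin{lemma}\label{gram}
Let $(A,C)$ be observable, of order $n$. There are $\kappa_0,w_0>0$ such that
\begin{equation}\label{short}
\int_0^w\|Ce^{-As}x\|^2ds\ge\kappa_0w^{2n-1}\|x\|^2,\qquad 0<w\le w_0 .
\end{equation}
Moreover, there is $\ell_0$ such that, for $\ell\ge\ell_0$, the matrix
$W(\ell)=\int_0^\infty e^{-\ell s}e^{-A^Ts}C^TCe^{-As}ds$ satisfies
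\begin{equation}\label{W}
\ell W+A^TW+WA=C^TC,\qquad \ell^{-2n}I\le W\le I,\qquad 0\le-W'(\ell)\le W .
\end{equation}
\end{lemma}
\begin{proof}
For $s\in[0,1]$ we have $Ce^{-Aws}x=\sum_{j<n}(-ws)^jCA^jx/j!+O(w^n\|x\|)$. By observability, the $L^2(0,1)$ norm of this polynomial in $s$ is at least a constant times $w^{n-1}\|x\|$. This gives \eqref{short}.

The equation in \eqref{W} follows by differentiating the integrand in $s$. Taking $w=1/\ell$ in \eqref{short} gives the lower bound on $W$ for large $\ell$, and $W\to0$ gives the upper bound. Finally, splitting the integral for $-W'$ at $s=1/2$ gives $0\le-W'\le W/2+O(e^{-\ell/2})I\le W$.
\end{proof}

\section{Distributed Robust Adaptive Protocol Design for a Known Model}
Consider the agents
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i+\omega_i,\qquad
y_i=C\xi_i+v_i,\qquad
\xi_i=\sum_{j=0}^Na_{ij}(t)(x_i-x_j),\qquad i=0,\dots,N,
\end{equation}
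with inputs $u_i\in\mathbf R^p$, disturbances $\omega_i$ and measurement noises $v_i$. The only signal available to agent $i$ is $y_i\in\mathbf R^{p'}$.

\begin{assumption}\label{a1}
The Laplacian $L(t)$ is piecewise constant, takes finitely many values, and switches at most $N_0$ times in any closed interval of length one. Each value has a simple zero eigenvalue, and its other eigenvalues have positive real parts.
\end{assumption}

\begin{assumption}\label{a2}
The signals $\omega_i,v_i$ are measurable, and $\|\omega_i(t)\|,\|v_i(t)\|\le\Delta$.
\end{assumption}

We call the set of values of $L(t)$, together with $N_0$, the \emph{graph data}. Neither the graph data nor $\Delta$ is known to the agents. By Lemma~\ref{lap}, the eigenvalue condition holds for nonnegatively weighted graphs with spanning trees. It also admits some negative weights.

A leader is an agent $0$ without neighbors and with $v_0=0$. Both protocols below then give $u_0=0$, and a bounded input of the leader can be included in $\omega_0$. The setting of \cite{LLDF} is thus a special case, with $C=I$, $v_i=0$ and constant $L$.

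The consensus error is $e=\col(x_1-x_0,\dots,x_N-x_0)$. Let $R=[-\mathbf 1\;\;I_N]$, and let $L_e$ consist of the last $N$ columns of $L$, so that $L=L_eR$. Then
\begin{equation}\label{err}
\dot e=(I\otimes A)e+(R\otimes B)u+(R\otimes I)\omega,\qquad \xi=(L_e\otimes I)e .
\end{equation}
The matrix $L_1=RL_e$ has the eigenvalues of $L$ with the zero removed. Multiplying at most $N_0+1$ matrix exponentials, we find $\kappa\ge1$ and $\lambda>0$ such that the transition matrix of $\dot z=-cL_1(t)z$ satisfies
\begin{equation}\label{Phi}
\|\Phi_c(t,s)\|\le\kappa e^{-\lambda c(t-s)},\qquad c>0,\quad 0\le t-s\le1 .
\end{equation}

Let $(A,B,C)$ be stabilizable and detectable. In this section $A$ is not Hurwitz, since otherwise $u_i=0$ suffices. Choose $\alpha>0$ such that $(A+\alpha I,B,C)$ is stabilizable and detectable, and choose $\beta\ge4\alpha$.

We make the design for the observable part of the Kalman decomposition, taken in orthogonal coordinates. We keep a maximal set of linearly independent columns of its input matrix and set the other inputs to zero. The unobservable part does not affect the measurements, and it decays faster than $e^{-\alpha t}$. Accordingly, in the design and in Lemmas~\ref{loc} and~\ref{key}, $(A,C)$ is observable of order $n$ and $B$ has full column rank.

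Stabilizability gives a solution $P>0$ of
\begin{equation}\label{lmi}
AP+PA^T+2\alpha P-2BB^T<0 .
\end{equation}
Set $S=P^{-1}$, $K=-(B^TSB)^{-1}B^TS$, $r=5n+2$ and $q=n(r+4)+2$. Choose $\varphi>0$ and a $C^1$ function $f$ on $[0,\infty)$ with
\begin{equation}\label{f}
f\ge\underline c:=\max\{\ell_0,\,4(r+4)(1+\beta)\},\qquad 0\le xf'(x)\le1 .
\end{equation}
Thus $f$ is nondecreasing and $|f(x)-f(x')|\le|\ln(x/x')|$. An example is $f(x)=\underline c+\ln(1+x)$. Define the gate function
\[
g_n(c,\theta)=c^{5n+5}\max\{0,\,1-c^{5n+2}|\sin\theta|\}.
\]
We propose the protocol
\begin{equation}\label{prot}
\begin{aligned}
\dot d_i&=-\beta d_i+\|y_i\|^2,& c_i&=f(d_i/\varphi^2),\\
\dot{\hat\xi}_i&=A\hat\xi_i+W_i^{-1}C^T(y_i-C\hat\xi_i),& \bar\xi_i&=\sat(\hat\xi_i;\rho_i),\\
\dot b_i&=-\beta b_i-u_i+c_iK\bar\xi_i,& u_i&=g_n(c_i,\theta_i)b_i,\\
\dot\theta_i&=c_i^3,
\end{aligned}
\end{equation}
where $W_i=W(\ell_i)$, $\ell_i=c_i^{r+4}$ and $\rho_i=c_i^{5n}\sqrt{d_i}$. Initially $d_i>0$, $\hat\xi_i=0$ and $b_i=0$. The phases $\theta_i(0)$ are arbitrary. The right-hand side is locally Lipschitz on $d_i>0$.

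The buffer $b_i$ accumulates the desired input $c_iK\bar\xi_i$, and the gate releases it in short bursts. Between bursts the network is almost unforced, so $\xi_i$ can be estimated without knowing the inputs of the neighbors. The saturation limits the error made during the bursts. Throughout, let
\[
Y(t)=\|e(t)\|+\max_i\sqrt{d_i(t)} .
\]

\begin{theorem}\label{th1}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, that $(A,B,C)$ is stabilizable and detectable with $A$ not Hurwitz, and that $f$ is unbounded. Put $\bar f=f((1+\Delta/\varphi)^2)$. Under \eqref{prot}, the solution exists for all $t\ge0$, the signals $e,u,d_i,\hat\xi_i,b_i$ are bounded, and there is $t_f$ such that
\begin{equation}\label{b1}
\|e(t)\|+\|u(t)\|\le\gamma(\varphi+\Delta)\bar f^{\,2q},\qquad c_i(t)\le\gamma\bar f,\qquad t\ge t_f .
\end{equation}
The constant $\gamma$ depends only on $A,B,C,\alpha,\beta,P,f$ and the graph data. The time $t_f$ is uniform on bounded sets of $Y(0)$. If $(A,C)$ is observable, then also $\|e(t)\|\le\gamma e^{-\alpha t}Y(0)+\gamma(\varphi+\Delta)\bar f^{\,q}$ for all $t\ge0$.
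\end{theorem}

The proof rests on two lemmas, in which $f$ need not be unbounded. The first concerns a single agent.

\begin{lemma}\label{loc}
Let $y_i$ be any locally square-integrable input of \eqref{prot}.
\begin{itemize}
\item[(i)] If $\dot x=Ax+W_i^{-1}C^T(y-Cx)+\varrho$, then $E=x^TW_ix$ satisfies $\dot E\le-\frac12\ell_iE+\|y\|^2+\|\varrho\|^2$.
\item[(ii)] At all times, $\hat\xi_i^TW_i\hat\xi_i\le d_i$ and $\|b_i\|\le4\beta^{-1}\|K\|c_i\rho_i$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\dot d_i\ge-\beta d_i$, \eqref{f} gives $\dot c_i\ge-\beta$ and $\dot\ell_i\ge-\ell_i/4$. By \eqref{W},
\[
\begin{aligned}
\dot E&=-\ell_iE-\|Cx\|^2+2y^TCx+2x^TW_i\varrho+\dot\ell_i\,x^TW'(\ell_i)x\\
&\le-\ell_iE+\|y\|^2+E+\|\varrho\|^2+\tfrac14\ell_iE .
\end{aligned}
\]
As $\ell_i\ge4$, this proves (i). Taking $x=\hat\xi_i$ and using $\ell_i\ge2\beta$ gives the first bound in (ii).

The logarithmic derivative of $c_i\rho_i$ is at least $-3\beta/4$, and $\frac{d}{dt}\|b_i\|\le-\beta\|b_i\|+\|K\|c_i\rho_i$. Hence the ratio $\chi=\|b_i\|/(c_i\rho_i)$ satisfies $\dot\chi\le-\beta\chi/4+\|K\|$ with $\chi(0)=0$. The second bound follows.
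\end{proof}

We next split the error into a slow and a fast part. Let $\Pi=I+BK$. Then $KB=-I$, $\Pi B=0$, $\Pi^2=\Pi$, $S\Pi=\Pi^TS$ and $B^TS\Pi=0$. By \eqref{lmi}, there is $\alpha'>\alpha$ with
\begin{equation}\label{slow}
x^TS\Pi Ax=x^TSAx\le-\alpha'x^TSx,\qquad x\in\operatorname{im}\Pi .
\end{equation}
Define
\[
\eta=(I\otimes\Pi)e,\qquad z=(I\otimes K)e-(R\otimes I)b,\qquad V=\eta^T(I\otimes S)\eta .
\]
Then $e=\eta-(I\otimes B)(z+(R\otimes I)b)$, and \eqref{err} and \eqref{prot} give
\begin{align}
\dot\eta&=(I\otimes\Pi A)e+(R\otimes\Pi)\omega,\label{eta}\\
\dot z&=(I\otimes KA)e+(R\otimes K)\omega+(R\otimes I)\big(\beta b-\col(c_iK\bar\xi_i)\big).\label{z}
\end{align}
The bursts $u_i$ have cancelled from both equations.

Let $k_1>0$ be a bound on all $\|y_i\|$ that is valid whenever $\sqrt V$, $\|z\|$ and all $\|b_j\|$ are at most $\kappa+2$ and $\|v_i\|\le1$. Put $D=k_1^2/[\beta(e^{-2\alpha}-e^{-\beta})]$ and
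\[
M=\max\Big\{\sqrt V,\ \|z\|,\ \max_i\|b_i\|,\ \max_i\sqrt{d_i/D}\Big\}.
\]

\begin{lemma}\label{key}
Under Assumption~\ref{a1} there is $c^*\ge\underline c$, depending only on $A,B,C,\alpha,\beta,P$ and the graph data, with the following property. Suppose that a solution exists up to $t_0$, and that
\[
M(t_0)\le m,\qquad c:=f(m^2/\varphi^2)\ge c^*,\qquad \|\omega_i\|,\|v_i\|\le mc^{-q}\ \text{ on }[t_0,t_0+1].
\]
Then the solution exists on $[t_0,t_0+1]$, satisfies $M\le(\kappa+1)m$ there, and $M(t_0+1)\le e^{-\alpha}m$.
\end{lemma}
\begin{proof}
Dividing $e,\hat\xi_i,b_i,\omega_i,v_i,\varphi$ by $m$ and $d_i$ by $m^2$ preserves the closed loop and Lemma~\ref{loc}. We may therefore take $m=1$, and we shift $t_0$ to $0$.

Let $J=[0,t']\subset[0,1]$ be any interval on which the solution exists and $M\le\kappa+2$. All estimates below are on $J$ and for large $c$. The constants in $O(\cdot)$ depend only on the data named in the lemma. In particular, $e$ and $\xi$ are $O(1)$. By the choice of $D$,
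\begin{equation}\label{dd}
d_i(t)/D\le e^{-\beta t}+e^{-2\alpha}-e^{-\beta}<2 .
\end{equation}

\emph{Step 1: the gains.} By \eqref{f} and \eqref{dd}, $c_i\le c+O(1)$. Let $t_i$ be the first time in $J$ at which $d_i\ge e^{-\sqrt c}$, with $t_i=\infty$ if there is none. Call agent $i$ \emph{dormant} before $t_i$ and \emph{active} from $t_i$ on. Since $e^{-\sqrt c/2}$ decays faster than any power of $c$, Lemma~\ref{loc}(ii) gives
\begin{equation}\label{dorm}
\rho_i,\ \|\bar\xi_i\|,\ \|b_i\|,\ \|u_i\|=O(c^{-q})\quad\text{for a dormant agent.}
\end{equation}
An active agent has $d_i\ge e^{-\beta-\sqrt c}$. Therefore
\begin{equation}\label{act}
|c_i-c|=O(\sqrt c),\qquad \tfrac12\le(c_i/c)^j\le2\quad(0\le j\le r+4)\quad\text{for an active agent.}
\end{equation}

\emph{Step 2: the bursts.} The phase of an active agent has speed between $c^3/2$ and $2c^3$, and its gate vanishes unless $|\sin\theta_i|\le2c^{-r}$. The times at which this inequality holds for some active agent are covered by $O(c^3)$ intervals of length $O(c^{-r-3})$. Let $Z$ consist of these intervals, the point $0$, the finite $t_i$, and the switching times in $J$. For $w\ge c^{-r-3}$, the set
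\[
Z_w=\{t\in J:[t-w,t]\cap Z\ne\emptyset\}
\]
has measure $O(c^3w)$. If $t\in J\setminus Z_w$, then $[t-w,t]\subset J$. On this window the graph is constant, no agent changes status, and every input is $O(c^{-q})$. Hence
\begin{equation}\label{free}
\dot\xi_i=A\xi_i+O(c^{-q})\quad\text{on }[t-w,t].
\end{equation}

Write $g_i=g_n(c_i,\theta_i)$. For an active agent with $|\sin\theta_i|\le c^{-r}/4$, we have $g_i\ge c_i^{r+3}/2\ge c^r\dot\theta_i/4$. So each advance of $\theta_i$ by $\pi$ contributes at least $1/8$ to $\int g_i\,dt$. It follows that
\begin{equation}\label{gate}
\exp\Big(-\int_s^tg_i\Big)\le2e^{-c^3(t-s)/(16\pi)},\qquad t_i\le s\le t .
\end{equation}

\emph{Step 3: the estimates.} We claim that
\begin{equation}\label{L1}
\int_J\|\bar\xi_i-\xi_i\|\,dt=O(c^{-2}).
\end{equation}
By the properties of the projection,
\begin{equation}\label{split}
\|\bar\xi_i-\xi_i\|\le\max\{0,\|\xi_i\|-\rho_i\}+\min\{2\rho_i,\|\hat\xi_i-\xi_i\|\}.
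\end{equation}

For the first term take $w=c^{-5}$. This term is $O(1)$ on $Z_w$, which has measure $O(c^{-2})$. For $t\notin Z_w$, \eqref{free} gives $y_i(t-s)=Ce^{-As}\xi_i(t)+O(c^{-q})$ for $0\le s\le w$. Also $\int_{t-w}^t\|y_i\|^2\le e^{\beta w}d_i(t)$. Hence \eqref{short} yields
\[
\|\xi_i(t)\|\le O(c^{5n-5/2})\sqrt{d_i(t)}+O(c^{5n-5-q}).
\]
The last summand is $O(c^{-2})$. The preceding one is at most $\rho_i$ for an active agent, and is $O(c^{-2})$ for a dormant one. So the first term of \eqref{split} has integral $O(c^{-2})$.

For the second term take $w=c^{-r-3}$. This term is $O(c^{5n})$ on $Z_w$, which has measure $O(c^{-5n-2})$. It is $O(c^{-q})$ while the agent is dormant.

Now let the agent be active at $t\notin Z_w$. Apply Lemma~\ref{loc}(i) on $[t-w,t]$ with $x=\hat\xi_i-\xi_i$, $y=v_i$ and $\varrho=O(c^{-q})$. By Lemma~\ref{loc}(ii), $E(t-w)\le2d_i+2\|\xi_i\|^2=O(1)$. Since $\ell_i\ge c^{r+4}/2$ on the window, $E(t)=O(e^{-c/4}+c^{-2q})$. Then \eqref{W} gives
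\[
\|\hat\xi_i-\xi_i\|\le\ell_i^n\sqrt E=O(c^{n(r+4)-q})=O(c^{-2}).
\]
This proves \eqref{L1}.

\emph{Step 4: the buffers.} We have $\dot b_i=-(\beta+g_i)b_i+c_iK\bar\xi_i$ and $\|\bar\xi_i\|\le O(1)+\|\bar\xi_i-\xi_i\|$. Moreover, $\|b_i(t_i)\|\le1$ if $t_i=0$, and $\|b_i(t_i)\|=O(c^{-q})$ if $0<t_i<\infty$.

Use variation of constants from $t_i$. The kernel is at most $e^{-\beta(t-s)}$, and by \eqref{gate} its integral in either variable is $O(c^{-3})$. With \eqref{dorm} and \eqref{L1}, we obtain
\begin{equation}\label{bb}
\|b_i(t)\|\le e^{-\beta t}+O(c^{-1}),\qquad \int_J\|b_i\|\,dt=O(c^{-2}).
\end{equation}

\emph{Step 5: the consensus error.} By \eqref{dorm} and \eqref{act}, every agent satisfies
\[
c_iK\bar\xi_i=cK\xi_i+O(\sqrt c)+O(c)\|\bar\xi_i-\xi_i\| .
\]
Since $\col(K\xi_i)=(L_e\otimes I)(z+(R\otimes I)b)$, equation \eqref{z} becomes
\[
\dot z=-c(L_1(t)\otimes I)z+O(\sqrt c)+O(c)\big(\|b\|+\|\bar\xi-\xi\|\big).
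\]
It follows from \eqref{Phi}, \eqref{L1} and \eqref{bb} that
\begin{equation}\label{zz}
\|z(t)\|\le\kappa e^{-\lambda ct}+O(c^{-1/2}),\qquad \int_J\|z\|\,dt=O(c^{-1/2}).
\end{equation}
By \eqref{slow} and \eqref{eta}, $\dot V\le-2\alpha'V+O(\|z\|+\|b\|+c^{-q})$. Thus
\begin{equation}\label{VV}
V(t)\le e^{-2\alpha't}+O(c^{-1/2}).
\end{equation}

For large $c^*$, the bounds \eqref{dd}, \eqref{bb}, \eqref{zz} and \eqref{VV} give $M\le\kappa+1$ on $J$. On $J$ the states $\hat\xi_i$ are bounded by Lemma~\ref{loc}(ii), the $\dot\theta_i$ are bounded, and $d_i\ge e^{-\beta}d_i(0)>0$. By continuation we may therefore take $J=[0,1]$. The same four bounds at $t=1$ give $M(1)\le e^{-\alpha}$, after enlarging $c^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Write $m=x(\varphi+\Delta)\bar f^{\,q}$ with $x\ge1$. By \eqref{f},
\begin{equation}\label{fm}
f(x^2)\le f(m^2/\varphi^2)\le\bar f+2\ln x+2q\ln\bar f\le(1+2q+2\ln x)\bar f .
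\end{equation}
Choose $\gamma_0\ge1$ such that $f(x^2)\ge c^*$ and $x\ge(1+2q+2\ln x)^q$ for all $x\ge\gamma_0$. Then every $m\ge m_*:=\gamma_0(\varphi+\Delta)\bar f^{\,q}$ meets the conditions of Lemma~\ref{key} on $c$ and on the disturbances.

Apply that lemma on $[j,j+1]$, $j=0,1,\dots$, with $m=\max\{e^{-\alpha j}M(0),m_*\}$. By induction, the solution is global and
\[
M(t)\le(\kappa+1)\max\{e^{\alpha-\alpha t}M(0),\,m_*\}.
\]
Since $b(0)=0$, $M(0)$ is at most a constant times $Y(0)$. This proves the last assertion of the theorem and, with Lemma~\ref{loc}(ii), the boundedness of the protocol signals.

After a time that is uniform on bounded sets of $Y(0)$, we have $M\le(\kappa+1)m_*$. Then \eqref{f} and \eqref{fm} give $c_i\le\gamma\bar f$. Moreover, $\|u_i\|\le c_i^{r+3}M$ with $r+3\le q$. This proves \eqref{b1} for $u$ and for the observable part of $e$.

The unobservable part of $e$ obeys a Hurwitz linear system driven by the observable part, $u$ and $\omega$. It is therefore bounded, and satisfies \eqref{b1} after a further uniform time, with a larger $\gamma$.
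\end{proof}

\begin{remark}
In the setting of \cite{LLDF}, Theorem~\ref{th1} gives the ultimate boundedness asserted in their Theorem~2 under stabilizability alone. Their quadratic dependence on $\Delta$ becomes $\Delta\bar f^{\,2q}$, where $f$ may grow as slowly as desired. Their bound has explicit constants, whereas $\gamma$ is not computed here. For $\Delta\le\varphi$, the error bound is proportional to the design parameter $\varphi$.
\end{remark}

\begin{remark}
Stabilizability and detectability are necessary for any ultimate bound that is independent of the initial state. Without disturbances, an uncontrollable mode of $x_1-x_0$ in the closed right half-plane cannot decay. An unobservable mode in that half-plane can be added to $x_1$, with any amplitude, without changing any measurement.
\end{remark}

\section{Distributed Robust Adaptive Protocols for an Unknown Model}
We now suppose that the agents know only the dimensions $p$ and $p'$. The building block is \eqref{prot} with a constant gain.

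\begin{lemma}\label{iss}
In the setting of Section~3, under Assumption~\ref{a1}, let $f\equiv c\ge c^*$. There is $\gamma_1\ge1$, depending only on the agent, the design and the graph data, such that
\begin{equation}\label{ISS}
Y(t)\le\gamma_1\big(e^{-\alpha(t-t_0)}Y(t_0)+\Delta'\big)
\end{equation}
whenever all $\|\omega_i\|$ and $\|v_i\|$ are at most $\Delta'$ on $[t_0,t]$.
\end{lemma}
\begin{proof}
By causality we may set the disturbances to zero after $t$. Iterate Lemma~\ref{key} with $m=\max\{e^{-\alpha j}M(t_0),c^q\Delta'\}$ on $[t_0+j,t_0+j+1]$. This gives an estimate of the form \eqref{ISS} for $M$.

Since $c$ is fixed, Lemma~\ref{loc}(ii) shows that $M$ is equivalent to $Y$ computed from the observable part of $e$. Also $\|u_i\|\le c^{r+3}M$. The unobservable part decays faster than $e^{-\alpha t}$, so it inherits the estimate.
\end{proof}

Each agent keeps a timer and an amplitude signal:
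\begin{equation}\label{timer}
\dot\tau_i=1,\quad\tau_i(0)\ge1,\qquad \dot d_i=-d_i+\|y_i\|^2,\quad d_i(0)>0 .
\end{equation}
The offsets $\tau_i(0)$ are arbitrary. Fix $\varphi>0$ and $\mu\ge0$, and put
\[
\varphi_i=\varphi\,\tau_i^{-\mu},\qquad h_i=1+\tfrac12\ln(1+d_i/\varphi_i^2).
\]

A \emph{candidate} is a tuple $\sigma=(\nu,c,A_c,H,K)$. Here $\nu$ and $c$ are positive integers, $A_c\in\mathbf R^{\nu\times\nu}$ with $A_c+I$ Hurwitz, $H\in\mathbf R^{\nu\times p'}$ and $K\in\mathbf R^{p\times\nu}$. Let $\mathcal U_i(\sigma,y)$ denote the output $U$, from zero initial state, of
\begin{equation}\label{cand}
\dot{\hat\xi}=A_c\hat\xi+Hy,\qquad
\dot b=-b-U+cK\sat(\hat\xi;c^{5\nu}\sqrt{d_i}),\qquad
U=g_\nu(c,c^3\tau_i)\,b .
\end{equation}
Fix an enumeration $\sigma_1,\sigma_2,\dots$ of the candidates with rational entries. Fix also Lipschitz $1$-periodic functions $\chi_k:\mathbf R\to[0,1]$ with disjoint supports, such that $\chi_k=1$ near some point $\zeta_k$. For example, $\chi_k$ may be supported in $(2^{-k},2^{1-k})+\mathbf Z$. The protocol consists of \eqref{timer} and
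\begin{equation}\label{univ}
\begin{aligned}
U_i^k&=\mathcal U_i\big(\sigma_k,\ y_i-\sat(y_i;k\varphi_i)\big),\qquad k=1,2,\dots,\\
u_i&=\sat\Big(\sum_k\chi_k\big(\sqrt{h_i}+\ln\tau_i\big)U_i^k;\ h_i^{1/4}\sqrt{d_i}\Big).
\end{aligned}
\end{equation}
Controller $k$ stays at zero until $\|y_i\|$ exceeds $k\varphi_i$. So on bounded sets of $(t,e)$ the closed loop is a finite-dimensional differential equation, locally Lipschitz in the state.

On the logarithmic amplitude axis, each candidate is in use on a sequence of bands. These bands are wider at larger amplitudes, and they drift downward with time. We will show that the error cannot cross a sufficiently high band of a suitable candidate, and is carried down by it.

\begin{theorem}\label{th2}
Suppose that Assumption~\ref{a1} holds and that $(A,B,C)$, of any order, is stabilizable and detectable. Let $\omega_i,v_i$ be measurable, with $\|\omega_i(t)\|,\|v_i(t)\|\le\Delta(1+t)^{-\mu}$. Under \eqref{timer}--\eqref{univ}, the solution exists for all $t\ge0$. Only finitely many controllers ever leave zero, and their states are bounded. There is $t_f$ such that, for $t\ge t_f$,
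\begin{equation}\label{b2}
\begin{aligned}
\|e(t)\|+\|u(t)\|&\le\gamma(\varphi+\Delta)\,e^{3\sqrt{\ln(1+\Delta/\varphi)}}\;t^{-\mu},\\
h_i(t)&\le\gamma\big(1+\ln(1+\Delta/\varphi)\big).
\end{aligned}
\end{equation}
For the fixed choice of $\sigma_k$ and $\chi_k$, the constant $\gamma$ depends only on $(A,B,C)$, the graph data and $\mu$. The time $t_f$ is uniform on bounded sets of $Y(0)$ and of the $\tau_i(0)$.

In particular, the protocol with $\mu=0$ achieves uniform ultimate boundedness under Assumption~\ref{a2}. The protocol with $\mu>0$ achieves asymptotic consensus in the absence of disturbances and noise.
\end{theorem}

We first show that the rational candidates approximate all others.

\begin{lemma}\label{approx}
Let $\sigma$ be a candidate.
\begin{itemize}
\item[(i)] There is $\Gamma(\sigma)$ such that, if $\|y\|\le\|y_i\|$ at all times, then the state and the output of \eqref{cand} are bounded by $\Gamma(\sigma)\sqrt{d_i}$.
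\item[(ii)] For every $\epsilon>0$ there are $k$ and $\gamma_2$ such that $\|U_i^k-\mathcal U_i(\sigma,y_i)\|\le\epsilon\sqrt{d_i}+\gamma_2\varphi_i$ at all times.
\end{itemize}
The constants and the index $k$ do not depend on $i$, $y_i$, $d_i(0)$, $\tau_i(0)$ or $\varphi$.
\end{lemma}
\begin{proof}
Let $(\mathcal Ex)(t)=\int_0^te^{-(t-s)}x(s)\,ds$. The Cauchy--Schwarz inequality and the bounds $d_i(s)\le e^{t-s}d_i(t)$ and $\tau_i(t)\le(1+t-s)\tau_i(s)$ give
\[
\mathcal E\|y_i\|\le\sqrt{d_i},\qquad
\mathcal E\sqrt{d_i}\le2\sqrt{d_i},\qquad
\mathcal E\varphi_i\le\varphi_i\int_0^\infty e^{-s}(1+s)^\mu ds .
\]
The impulse response $e^{A_ct}H$ is $O(e^{-t})$. The kernel of the $b$ equation is at most $e^{-(t-s)}$, and $g_\nu\le c^{5\nu+5}$. The saturation does not increase norms. This proves (i).

For (ii), take a rational candidate $\sigma_k$ with the same $\nu$ and $c$, and with matrices close to those of $\sigma$. Since $A_c+I$ is Hurwitz, the two impulse responses differ by an arbitrarily small multiple of $e^{-t}$. The two systems have the same gate and the same nonexpansive saturation. The first two inequalities above therefore give $\|\mathcal U_i(\sigma_k,y_i)-\mathcal U_i(\sigma,y_i)\|\le\epsilon\sqrt{d_i}$.

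The dead zone in \eqref{univ} changes the input by at most $k\varphi_i$. By the third inequality, it changes the output by at most $\gamma_2\varphi_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
By scaling all amplitudes, we may take $\varphi=1$. Let $\bar\tau=\max_i\tau_i(0)$. Constants in $O(\cdot)$ depend only on $(A,B,C)$, the graph data and $\mu$.

\emph{Step 1: a growth bound.} Let
\[
X=3+\Delta^2+\|e\|^2+\sum_id_i,\qquad G=\ln X+\ln(\bar\tau+t)\ge1 .
\]
Then $h_i=O(G)$. Since $\|u_i\|\le h_i^{1/4}\sqrt{d_i}$, we get $\dot X\le O(G^{1/4})X$, and hence $\dot G\le O(G^{1/4})$. Consequently,
\begin{equation}\label{grow}
G(t)^{3/4}\le G(0)^{3/4}+O(t).
\end{equation}
Together with Lemma~\ref{approx}(i) and $d_i(t)\ge e^{-t}d_i(0)$, this gives global existence.

\emph{Step 2: a comparison controller.} Suppose first that $A$ is not Hurwitz. Make the design of Section~3 for the true model, with $\beta=1$, a small $\alpha\le1/4$, and $f$ equal to an integer $c\ge c^*$.

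The resulting protocol has the form \eqref{cand}, with $\theta_i=c^3\tau_i$. In terms of the observable part, $H=W^{-1}C^T$ and $A_c=A-HC$, where $W=W(\ell)$ and $\ell=c^{r+4}$. Unused inputs correspond to zero rows of $K$. By \eqref{W}, $A_c^TW+WA_c\le-\ell W$, so $A_c+I$ is Hurwitz. Call this candidate $\sigma^*$.

If $A$ is Hurwitz, let $\sigma^*$ be any candidate with $K=0$. Then \eqref{ISS} holds for a small $\alpha>0$ by linearity.

For the analysis only, define $U_i^*=\mathcal U_i(\sigma^*,y_i)$ and $\delta_i=u_i-U_i^*$. The agents and these comparison controllers form a closed loop with disturbances $\omega_i+B\delta_i$ and $v_i$. So \eqref{ISS} holds along the actual solution, for any bound $\Delta'$ on these two signals.

Choose $T_1>0$ with $\gamma_1e^{-\alpha T_1}\le1/8$, and $\epsilon>0$ with $32\gamma_1^2\|B\|\epsilon\le1$. Let $k$ and $\gamma_2$ be given by Lemma~\ref{approx}(ii) for $\sigma^*$ and $\epsilon$.

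\emph{Step 3: contraction in a band.} We claim that there are $h^*\ge1$, depending only on $(A,B,C)$, the graph data and $\mu$, and $t^*$, depending also on $\bar\tau$, with the following property. Suppose that
\begin{equation}\label{band}
t_0\ge t^*,\qquad h\ge\bar h:=h^*+\ln(1+\Delta),\qquad \sqrt h+\ln t_0\in\zeta_k+\mathbf Z,
\end{equation}
and that $Y(t_0)\le m:=t_0^{-\mu}e^h$. Then
\begin{equation}\label{contr}
Y\le2\gamma_1m\ \text{ on }[t_0,t_0+T_1],\qquad Y(t_0+T_1)\le m/4 .
\end{equation}

Take $t^*\ge\bar\tau+T_1$. On $[t_0,t_0+T_1]$ we then have
\[
1\le\tau_i/t_0\le1+(\bar\tau+T_1)/t_0\le2,\qquad
\varphi_i,\ \|\omega_i\|,\ \|v_i\|\le e^{-h^*}m .
\]
Consider a time in this interval at which $Y\le2\gamma_1m$. Then $h_i\le h+O(1)$ for every $i$, and there are two cases.

If $\sqrt{d_i}\ge me^{-h^{1/3}}$, then $h_i\ge h-h^{1/3}$. Hence
\[
\big|(\sqrt{h_i}+\ln\tau_i)-(\sqrt h+\ln t_0)\big|\le O(h^{-1/6})+(\bar\tau+T_1)/t_0 .
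\]
For large $h^*$ and $t^*$, agent $i$ therefore has $\chi_k=1$ and $h_i^{1/4}\ge\Gamma(\sigma_k)$. The outer saturation in \eqref{univ} is inactive, so $u_i=U_i^k$, and
\[
\|\delta_i\|\le(2\gamma_1\epsilon+\gamma_2e^{-h^*})\,m .
\]

If $\sqrt{d_i}<me^{-h^{1/3}}$, then, whichever candidate the agent is using,
\[
\|\delta_i\|\le\big(h_i^{1/4}+\Gamma(\sigma^*)\big)e^{-h^{1/3}}m .
\]
The coefficient of $m$ tends to zero as $h\to\infty$.

In both cases, a large $h^*$ makes $\|\omega_i+B\delta_i\|$ and $\|v_i\|$ at most $m/(8\gamma_1)$. As long as $Y\le2\gamma_1m$, \eqref{ISS} thus gives
\[
Y(t)\le\gamma_1e^{-\alpha(t-t_0)}m+m/8<2\gamma_1m .
\]
By continuity this holds on the whole interval, and \eqref{contr} follows.

\emph{Step 4: descent.} For $t_0\ge t^*$, let $s_0$ be the least number such that
\[
s_0\ge\sqrt{\bar h},\qquad s_0+\ln t_0\in\zeta_k+\mathbf Z,\qquad Y(t_0)\le t_0^{-\mu}e^{s_0^2}.
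\]
By \eqref{grow}, $s_0\le\sqrt{\bar h}+1+O(\sqrt{G(0)}+t_0^{2/3})$. We can therefore fix $t_0$, uniformly on bounded sets of initial data, so large that
\begin{equation}\label{t0}
\max\{s_0,\sqrt{\bar h}+1\}\le\frac{t_0}{4T_1},\qquad (1+T_1/t_0)^\mu\le2 .
\end{equation}

Let $t_j=t_0+jT_1$. Define $s_{j+1}=s_j-\ln(t_{j+1}/t_j)$ if this number is at least $\sqrt{\bar h}$, and add $1$ to it otherwise. Each pair $(t_j,s_j^2)$ satisfies \eqref{band}, and $s_j\le\max\{s_0,\sqrt{\bar h}+1\}$. Put $m_j=t_j^{-\mu}e^{s_j^2}$. By \eqref{t0},
\[
\frac{m_{j+1}}{m_j}\ge(1+T_1/t_j)^{-\mu}e^{-2s_jT_1/t_j}\ge\frac14 .
\]
So \eqref{contr} gives, by induction, $Y(t_j)\le m_j$ and $Y\le2\gamma_1m_j$ on $[t_j,t_{j+1}]$.

Until the first addition of $1$, we have $s_j=s_0-\ln(t_j/t_0)$. Such an addition therefore occurs within a time that is uniform on bounded sets of initial data. From then on, $s_j<\sqrt{\bar h}+1$. Hence, for all later $t$,
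\[
\begin{aligned}
t^\mu Y(t)&\le4\gamma_1e^{(\sqrt{\bar h}+1)^2}=O\Big((1+\Delta)e^{2\sqrt{\ln(1+\Delta)}}\Big),\\
h_i(t)&\le(\sqrt{\bar h}+1)^2+O(1)=O\big(1+\ln(1+\Delta)\big).
\end{aligned}
\]
Since $\|u_i\|\le h_i^{1/4}Y$ and $(1+x^2)^{1/4}\le e^x$ for $x\ge0$, this proves \eqref{b2}.

Finally, $\|y_i\|/\varphi_i$ is bounded on $[0,\infty)$. So only finitely many dead zones are ever exceeded, and Lemma~\ref{approx}(i) bounds the states of the corresponding controllers.
\end{proof}

\begin{remark}
The protocol of \cite{LLDF} needs $(A,B)$ and exact relative states, while \eqref{univ} needs neither. In contrast to searches that only move forward through a list \cite{Mar,MD}, it does not retain a choice made during a large transient. This is why its ultimate bound is independent of the initial state.
\end{remark}

\begin{remark}
The two cases of Theorem~\ref{th2} are different protocols. We do not claim exact consensus for $\mu=0$, or boundedness under persistent noise for $\mu>0$. The bands descend only logarithmically in time, so $t_f$ can be enormous. Also, for their restricted classes of agents and disturbances, the protocols of \cite{NLSS,SSN} meet a prescribed tolerance on the local disagreement. Our bounds instead grow with $\Delta$ and depend on the graphs.
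\end{remark}

\section{An Example}
We show that adapting the gains of a fixed linear compensator cannot replace the protocols above. Let
\[
A=\begin{bmatrix}0&1\\6&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}-1&1\end{bmatrix}.
\]
The transfer function is $(s-1)/[(s-2)(s+3)]$. The zero at $1$ places this agent outside the scope of \cite{LWHD,SSN}. Take a leader and two followers, with $a_{10}=\varepsilon$ and $a_{12}=a_{21}=1$.

Consider $u_i=-c_iQ(s)y_i$, where $Q\ne0$ is any fixed proper rational compensator and $c_1,c_2>0$. Exponential consensus requires that $\lambda Q$ stabilize the agent for both eigenvalues $\lambda_1,\lambda_2>0$ of $\operatorname{diag}(c_1,c_2)L_1$. A closed-loop pole tends to $2$ as $\lambda\to0$, and one tends to $1$ as $\lambda\to\infty$. So the stabilizing values of $\lambda$ lie in a compact subinterval of $(0,\infty)$, a familiar gain-margin limitation \cite{KT}. On the other hand,
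\[
\frac{(\lambda_1+\lambda_2)^2}{\lambda_1\lambda_2}=\frac{((1+\varepsilon)c_1+c_2)^2}{\varepsilon c_1c_2}\ge\frac4\varepsilon .
\]
For small $\varepsilon$, therefore, no pair of gains is stabilizing, and an adaptive law has no stabilizing values to converge to. Since $(A,B,C)$ is controllable and observable, Theorems~\ref{th1} and~\ref{th2} apply for every $\varepsilon>0$.

\section{Conclusion}
Identical stabilizable and detectable linear agents can keep their consensus error uniformly ultimately bounded using only noisy relative outputs. This holds under bounded unmatched disturbances and under switching, at a bounded rate, among finitely many directed graphs with spanning trees. With a known model, a finite-dimensional time-invariant protocol suffices. With equal-rate local timers and a bank of controllers, no model is needed. It remains open whether one protocol in this setting can combine exact disturbance-free consensus with uniform ultimate boundedness, and whether the superlinear factors in \eqref{b1} and \eqref{b2} can be removed.

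\end{document}
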